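\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\rank}{\operatorname{rk}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\ba}{\mathbf{a}}
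\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bSigma}{\bm{\Sigma}}

\title{\bf On identification by variable selection\\ in ill-posed linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Deleting variables is the classical remedy for collinearity. We quantify its cost with no assumption on the correlation structure. First, every family of standardized features, of any size, is shown to contain a subset that explains a fraction $1-\eps$ of the total variance and whose correlation matrix has all eigenvalues above $c\eps^3$, with $c$ an absolute constant. This adds an approximation guarantee to the restricted invertibility principle of Bourgain and Tzafriri, and removes the dimension from the eigenvalue bound of maximum-volume selection. The exponent cannot be smaller than two, and two is attained when the spectrum is bounded. Second, if the response may guide the selection, a backward elimination achieves the optimal exponent one. Third, under a threshold $\tau$ on the condition number, the worst-case relative risk of the best subset has exact order $\min\{1,\sqrt{\rho}/\tau\}$, where $\rho$ is the effective rank. The corresponding risk for eigenspaces is at most $\tau^{-2}$.
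\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the linear regression of a response $y$ on standardized features $\bx=(x_1,\ldots,x_p)^\top$ with correlation matrix $\bSigma$. If $\bSigma$ has eigenvalues close to zero, very different coefficient vectors give almost the same predictor, and single coefficients carry little meaning. \citet{FK25} propose to change the target in this situation: one regresses on a part of the features whose condition number stays below a threshold $\tau$, and accounts for the resulting risk. They announce this principle in terms of a subset of the features. They carry it out for leading eigenspaces, where the relative risk is at most $\tau^{-2}$ in every dimension.

An eigenspace generally involves all the features. Practitioners often prefer to delete some variables and keep the others unchanged, for instance after collinearity diagnostics \citep{BKW80}, when choosing principal variables \citep{McC84}, or when pruning genetic markers in linkage disequilibrium \citep{Pur07}. Does the principle survive for actual subsets? That is, can every ill-posed problem be made well-posed by deleting variables, at a price that does not grow with $p$? A small example shows that the natural choices can fail.

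\begin{example}[Toy Model]\label{ex:toy}
Let $z_0,\ldots,z_m$ be uncorrelated with unit variance, $m\geq2$, and consider the features
\[
x_0=z_0,\qquad x_j=(z_0+z_j)/\sqrt2,\quad j=1,\ldots,m.
\]
The hub $x_0$ explains more of the total variance than any other feature. Suppose that we keep it, together with $k\geq1$ other features. If $\bar x$ is the average of the latter, then $\sqrt2\,\bar x-x_0$ has variance $1/k$, so the selected correlation matrix has an eigenvalue at most $1/k$. Every omitted $x_j$ has residual variance $1/2$. Hence a subset that contains the hub and has all eigenvalues above a fixed $\lambda>0$ loses about half of the total variance when $m$ is large.

Deleting the hub solves the problem. The other $m$ features have smallest eigenvalue $1/2$, and they predict $x_0$ with residual variance $1/(m+1)$. Thus the most informative variable may be the one that has to go.
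\end{example}

Three lines of work come close to our question.

The first concerns conditioning. The restricted invertibility theorem of \citet{BT87}, extended and sharpened by \citet{Ver01} and \citet{SS12}, finds about $(1-\eps)\rho$ features with smallest eigenvalue of order $\eps^2$, where $\rho=p/\|\bSigma\|_{op}$ is the effective rank. \citet{NY17} and \citet{MSS22} reach larger cardinalities. These theorems count the selected features. The count determines the explained variance when all nonzero eigenvalues of $\bSigma$ are equal, but not in general. In Example~\ref{ex:toy} the effective rank is below two, whereas a good subset must contain almost all features.

The second concerns approximation. Column subset selection by volume sampling \citep{DRVW06}, by determinantal processes \citep{DKM20} or by interlacing polynomials \citep{CXX24} controls the residual, but gives no dimension-free bound on the smallest eigenvalue. The maximum-volume principle behind rank-revealing factorizations \citep{GE96,Pan00} controls both, and is the closest precedent. A maximizer $S$ of $\eps^{-|S|}\det\bSigma_S$ leaves residual variances at most $\eps$ and has smallest eigenvalue at least $\eps/|S|$. The factor $|S|$ cannot be removed for this rule, see Section~\ref{sec:vif}.

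The third changes the features, by clustering \citep{BRGZ13}, rescaling \citep{KKMR24} or a change of basis \citep{CMS25}. Its aim is efficient sparse regression, and its guarantees require structure in the design or randomness in the support.

In this work we answer the question in the affirmative. Every correlation matrix has a subset of features that loses at most a fraction $\eps$ of the variance and has smallest eigenvalue at least $\eps^3/7680$. To our knowledge, no positive bound depending on $\eps$ alone was known. The proof samples subsets in proportion to their \emph{squared} determinants, with weights chosen by a variational principle, and then extracts a well-posed subset through the zeros of a bivariate stable polynomial. We also find the exact order of the risk in two related problems: when the selection may depend on the response, and when the constraint is on the condition number, as in \citet{FK25}.

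\section{Main Results}\label{sec:main}

Our results involve second moments only. All proofs are in Appendix~\ref{app:proofs}.

\begin{assumption}[Standardized, 2 moments]\label{ass}
The features $x_1,\ldots,x_p$ are centered and have unit variance. Their correlation matrix $\bSigma=\E(\bx\bx^\top)$ may be singular. The response $y$ has finite variance, and its best linear predictor is $\bx^\top\bbeta$.
\end{assumption}

\subsection{On Identifiable Subsets}

For $S\subseteq[p]=\{1,\ldots,p\}$, let $\bSigma_S$ be the corresponding principal submatrix. The excess risk of regressing $y$ on the features in $S$ is
\[
\mR(S,\bbeta)=\min_{\supp(\bgamma)\subseteq S}\E(\bx^\top\bbeta-\bx^\top\bgamma)^2 .
\]
In particular, $r_j(S)=\mR(S,\be_j)\in[0,1]$ is the residual variance of $x_j$ given the selected features. We write $\rho_{\bx}=p/\|\bSigma\|_{op}$ for the effective rank.

\begin{definition}
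A subset $S$ is $\lambda$-\emph{identifiable} if $\lambda_{\min}(\bSigma_S)\geq\lambda$. It is $\tau$-\emph{conditioned} if $\lambda_{\max}(\bSigma_S)\leq\tau^2\lambda_{\min}(\bSigma_S)$. The empty set has both properties.
\end{definition}

On a $\lambda$-identifiable subset the predictor determines the coefficients stably, since $\|\bgamma-\bgamma'\|_2^2\leq\lambda^{-1}\E(\bx^\top\bgamma-\bx^\top\bgamma')^2$ for all $\bgamma,\bgamma'$ supported on $S$. The second notion applies the threshold of \citet{FK25} to a subset. It is the stronger one, since a $\tau$-conditioned subset is $\tau^{-2}$-identifiable.

\subsection{Unsupervised Selection}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $0<\eps<1$ and
\[
\lambda=\max\Big\{\frac{\eps^3}{7680},\ \frac{\eps^2}{8\|\bSigma\|_{op}}\Big\}.
\]
\begin{enumerate}[label=(\roman*)]
\item For every probability vector $\bw\in\R^p$ there is a $\lambda$-identifiable subset $S$ with
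\[
\sum_{j=1}^p w_j\,r_j(S)\leq\eps .
\]
For uniform weights this also holds with $\lambda=\eps^2\rho_{\bx}/\{8\rank(\bSigma)\}$.
\item There is a random subset $S$, whose law depends only on $\bSigma$ and $\eps$, that is always $\lambda$-identifiable and satisfies
\[
\max_{1\leq j\leq p}\E\, r_j(S)\leq\eps,\qquad \E\,\mR(S,\bbeta)\leq\eps\|\bbeta\|_1^2\quad\text{for all }\bbeta\in\R^p .
\]
\end{enumerate}
\end{theorem}

The bound $\eps^3/7680$ does not involve the dimension, the rank or the spectrum. Part (ii) says that one selection rule serves all responses. Part (i) covers dense signals. Indeed, if the coefficients are centered and uncorrelated random effects, the weights $w_j\propto\E\beta_j^2$ give a deterministic subset with $\E\,\mR(S,\bbeta)\leq\eps\,\E(\bbeta^\top\bSigma\bbeta)$. In the language of genetics, any panel of markers can be pruned to a well-posed one that retains a fraction $1-\eps$ of the expected genetic variance.

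The next result shows that the second term in the definition of $\lambda$ has the optimal order in $\eps$.

\begin{theorem}\label{thm:lower}
For every $0<\eps<1$ there is a correlation matrix with $\|\bSigma\|_{op}\leq10$ such that every subset with $p^{-1}\sum_j r_j(S)\leq\eps$ has $\lambda_{\min}(\bSigma_S)\leq600\,\eps^2$.
\end{theorem}

The optimal eigenvalue bound therefore has order $\eps^2$ for bounded spectra. For arbitrary spectra its order lies between $\eps^3$ and $\eps^2$, and we do not know the exact exponent.

The other features of Theorem~\ref{thm:main} are necessary. No dimension-free bound holds if one subset must explain every feature up to $\eps<1/2$, see Section~\ref{sec:vif}. The largest eigenvalue cannot be controlled as well: in Example~\ref{ex:toy} an average residual of $1/4$ requires about $m/2$ features, and their largest eigenvalue has order $m$. Finally, $\|\bbeta\|_1^2$ cannot be replaced by $\|\bSigma\|_{op}\|\bbeta\|_2^2$, as the second block in the proof of Theorem~\ref{thm:cond} shows.

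\subsection{Supervised Selection}

If the subset may depend on $\bbeta$, the trade-off is better, and it is attained by a simple algorithm.

\begin{theorem}\label{thm:sup}
Under Assumption~\ref{ass}, for every $\lambda>0$ there is a $\lambda$-identifiable subset $S\subseteq\supp(\bbeta)$ with
\[
\mR(S,\bbeta)\leq4\lambda\|\bbeta\|_1^2 .
\]
It is found by at most $p$ eliminations, each requiring one eigenvector. For every $0<\lambda\leq1$ there is a problem with $\|\bbeta\|_1=1$ in which all $\lambda$-identifiable subsets have $\mR(S,\bbeta)\geq\lambda/8$.
\end{theorem}

Thus, over $\|\bbeta\|_1\leq1$, the worst-case risk of supervised selection has order $\lambda$. By Theorem~\ref{thm:lower}, applied to the responses $y=x_j$, the worst-case risk of any randomized rule that ignores the response has order at least $\sqrt\lambda$.

We now turn to the threshold on the condition number. Define the worst-case relative risk of the best subset as
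\[
\mE(\rho,\tau)=\sup\ \min_{S\ \tau\text{-conditioned}}\ \frac{\mR(S,\bbeta)}{\|\bSigma\|_{op}\|\bbeta\|_2^2},
\]
where the supremum is over all $p$, all correlation matrices with $\rho_{\bx}\leq\rho$ and all $\bbeta\neq\bzero$.

\begin{theorem}\label{thm:cond}
There are absolute constants $c,C>0$ such that, for all $\rho\geq3$ and $\tau\geq1$,
\[
c\,\min\Big\{1,\frac{\sqrt\rho}{\tau}\Big\}\leq\mE(\rho,\tau)\leq C\,\min\Big\{1,\frac{\sqrt\rho}{\tau}\Big\}.
\]
\end{theorem}

This is the counterpart for subsets of Lemma~2 by \citet{FK25}. A small relative risk $\eps$ costs a threshold of order $\eps^{-1/2}$ with eigenspaces, and of order $\sqrt\rho/\eps$ with original variables. The number of features plays no role in either case.

Those authors normalize by $\|\bSigma_y\|_{op}\leq\|\bSigma\|_{op}$, where $\bSigma_y$ is the covariance on their relevant subspace. Our lower bound remains valid with that normalization, but no vanishing upper bound does. For two features with correlation $\varrho$ close to one and $\bbeta=(1,-1)^\top$, at most one feature can be kept. The risk is then at least $1-\varrho^2$, while $\|\bSigma_y\|_{op}\|\bbeta\|_2^2=2(1-\varrho)$.

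\subsection{Sample Selection and Estimation}

Theorem~\ref{thm:main} applies directly to a sample correlation matrix, for any ratio $p/n$.

\begin{corollary}\label{cor:sample}
Let $\bX\in\R^{n\times p}$ be a fixed design with columns of norm $\sqrt n$, and let $\E\by=\bX\bbeta$ and $\Cov(\by)\preceq\sigma^2\bI$. Draw $S$, independently of $\by$, from the law in Theorem~\ref{thm:main}(ii) for the matrix $\bX^\top\bX/n$. Let $\widehat{\bbeta}_S$ be the least-squares estimator on $S$, and let $\bbeta_S=\E(\widehat{\bbeta}_S\mid S)$. Then
\[
\Cov(\widehat{\bbeta}_S\mid S)\preceq\frac{7680\,\sigma^2}{n\,\eps^3}\,\bI,\qquad
\frac1n\,\E\|\bX\bbeta-\bX_S\bbeta_S\|_2^2\leq\eps\|\bbeta\|_1^2 .
\]
\end{corollary}

Every unit linear combination of the retained coefficients is thus estimated at the parametric rate, uniformly over all designs. Since $S$ does not depend on $\by$, inference on $\bbeta_S$ needs no correction for selection.

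\section{Applications to Algorithms}\label{sec:appl}

We compare the guarantee of Theorem~\ref{thm:main} with common selection rules, and then state two consequences outside linear regression.

\subsection{Pruning and Forward Selection}\label{sec:vif}

Let $\bSigma=(1+1/p)\bI-\bone\bone^\top/p$. All pairwise correlations equal $-1/p$, and all variance inflation factors equal
\[
(\bSigma^{-1})_{jj}=1+\frac{p-1}{p+1}<2 .
\]
For large $p$, pruning by either diagnostic at the usual thresholds deletes nothing, although $\lambda_{\min}(\bSigma)=1/p$. Moreover, any omitted feature has residual variance above $1/2$. A rule that explains every feature up to $\eps<1/2$ must therefore keep all of them. This includes the maximum-volume rule and pivoted Cholesky factorization run to tolerance $\eps$. In contrast, deleting any fraction $\eps$ of the features raises the smallest eigenvalue above $\eps$.

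Forward selection by explained variance fails for another reason. In Example~\ref{ex:toy} it starts with the hub, and no later choice can repair this.

\subsection{Column Subset Selection}

\begin{corollary}\label{cor:css}
Let $\bX$ be a real matrix with nonzero columns and $0<\eps<1$. There is a set $S$ of columns, with orthogonal projection $\bP_S$ onto their span, such that
\[
\|\bX-\bP_S\bX\|_F^2\leq\eps\|\bX\|_F^2
\]
and the matrix of normalized selected columns has smallest singular value at least $\eps^{3/2}/88$.
\end{corollary}

Since $\|\bP_S\bX\|_F^2\leq|S|\,\|\bX\|_{op}^2$, this set has $|S|\geq(1-\eps)\|\bX\|_F^2/\|\bX\|_{op}^2$. Up to the dependence on $\eps$, the corollary therefore contains the restricted invertibility theorem in the normalized form of \citet{Ver01}.

\subsection{Kernel Methods}

In kernel interpolation, accuracy is known to force ill-conditioning \citep{Sch95}. Stability guarantees based on separating the nodes, such as those of \citet{Ter24}, depend on the kernel and on the dimension of the input. The following guarantee depends on neither.

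\begin{corollary}\label{cor:kernel}
Let $k$ be a measurable positive semi-definite kernel with $k(t,t)=1$ and separable reproducing kernel Hilbert space. Let $P$ be any input distribution and $0<\eps<1$. There are finitely many nodes whose kernel matrix has smallest eigenvalue at least $\eps^3/8000$, and for which the noiseless kriging variance has $P$-average at most $\eps$.
\end{corollary}

\section{Discussion}

Identification in ill-posed regression does not require abandoning the original variables. A lower bound on the eigenvalues can always be enforced by deletion, at a price that is free of the dimension. Using the response lowers this price. Bounding the condition number instead brings in the square root of the effective rank.

Two problems remain open. The first is the exponent in Theorem~\ref{thm:main} for unbounded spectra, which we expect to be two. The second is computational. Our proof of Theorem~\ref{thm:main} establishes existence and does not give a polynomial-time algorithm, and its constant has not been optimized. The examples of Section~\ref{sec:vif} show that such an algorithm must differ from the usual pruning and forward rules.

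\appendix

\section{Selection by Squared Determinants}\label{app:det}

Let $\bv_1,\ldots,\bv_p$ be the columns of $\bSigma^{1/2}$. They are unit vectors, and $\mR(S,\bbeta)$ is the squared distance from $\sum_j\beta_j\bv_j$ to the span of $\{\bv_i:i\in S\}$. Put $D_S=\det\bSigma_S$, with empty determinants equal to one, so that
\begin{equation}\label{eq:base}
D_{S\cup\{j\}}=D_S\,r_j(S),\qquad j\notin S .
\end{equation}
We write $R_{\bw}(S)=\sum_jw_jr_j(S)$ and $\balpha^S=\prod_{i\in S}\alpha_i$. For $\balpha\in[0,\infty)^p$ define a polynomial $Z_{\balpha}$ and a random subset $J$ by
\[
Z_{\balpha}(s)=\sum_{S\subseteq[p]}\balpha^SD_S\det(\bSigma_S+s\bI),\qquad
\P_{\balpha}(J=S)=\frac{\balpha^SD_S^2}{Z_{\balpha}(0)} .
\]
By \eqref{eq:base}, for $j\notin S$,
\begin{equation}\label{eq:insert}
\P_{\balpha}(J=S\cup\{j\})=\alpha_j\,r_j(S)^2\,\P_{\balpha}(J=S).
\end{equation}
Since $r_j(S)=0$ for $j\in S$, summing over $S$ gives
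\begin{equation}\label{eq:marg}
\P_{\balpha}(j\in J)=\alpha_j\,\E_{\balpha}r_j(J)^2 .
\end{equation}
Large weights thus make the residuals of $J$ small, although $J$ itself need not be well-posed. The argument has three steps. We show that $J$ can be replaced by a well-posed subset if $Z_{\balpha}$ has no zero near the origin, we give two criteria for this, and we construct weights that meet one of them. The facts on stable polynomials used below are collected in Appendix~\ref{app:aux}.

\subsection{From Zeros to Subsets}

We use the method of interlacing families \citep{MSS15}. The polynomial $Z_{\balpha}$ is a mixed determinant in the sense of \citet{BB08}. The additional variable $u$ below lets one family control the residual and the smallest eigenvalue at once.

\begin{theorem}\label{thm:round}
Suppose that $Z_{\balpha}$ has no zero in $(-\theta,\infty)$ for some $\theta>0$. For every probability vector $\bw$ there is a $(\theta/2)$-identifiable subset $S$ with $R_{\bw}(S)\leq2\,\E_{\balpha}R_{\bw}(J)$.
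\end{theorem}

\begin{proof}
\emph{Step 1: a stable family.} By Lemma~\ref{lem:stable}(i) and the Cauchy--Binet formula,
\[
g(\bz,t)=\det\Big(\bI+\sum_i(z_i+tw_i)\bv_i\bv_i^\top\Big)=\sum_SD_S\prod_{i\in S}(z_i+tw_i)
\]
is stable. By \eqref{eq:base} and Lemma~\ref{lem:stable}(ii)--(iii), so is
\[
G(\bz,u)=u\,g(\bz,0)-\partial_tg(\bz,0)=\sum_S\bz^SD_S\,\{u-R_{\bw}(S)\}.
\]
The polynomial
\[
H(\bzeta,s)=\det\{\bSigma+s\bI+\diag(\bzeta)\}=\sum_S\bzeta^{[p]\setminus S}\det(\bSigma_S+s\bI)
\]
is stable as well. For $\ba,\bb\in[0,\infty)^p$, apply $\prod_i(a_i\partial_{z_i}+b_i\partial_{\zeta_i})$ to $GH$ and set $\bz=\bzeta=\bzero$. Only the monomials $\bz^S\bzeta^{[p]\setminus S}$ contribute. Hence
\[
F_{\ba,\bb}(u,s)=\sum_S\ba^S\,\bb^{[p]\setminus S}D_S\det(\bSigma_S+s\bI)\,\{u-R_{\bw}(S)\}
\]
is stable or identically zero.

\emph{Step 2: positivity of the sum.} Write $F_{\balpha,\bone}(u,s)=Z_{\balpha}(s)\{u-\phi(s)\}$. The real rational function $\phi$ takes values in $[0,1]$ on $[0,\infty)$, and $\phi(0)=\E_{\balpha}R_{\bw}(J)$. The polynomial $Z_{\balpha}=\partial_uF_{\balpha,\bone}$ is stable, so its zeros are real. If $\operatorname{Im}s>0$, then $\operatorname{Im}\phi(s)\leq0$, since otherwise the zero $(\phi(s),s)$ would contradict stability. This sign condition forces the poles of $\phi$ to be simple with positive residues. As $\phi$ is bounded at infinity,
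\[
\phi(s)=c_0+\sum_k\frac{c_k}{s+\theta_k},\qquad c_0=\phi(\infty)\geq0,\quad c_k>0,\quad\theta_k\geq\theta .
\]
For $s\geq-\theta/2$ we have $s+\theta_k\geq\theta_k/2$, so $\phi(s)\leq2\phi(0)$. Fix $u_0>2\phi(0)$ and put
\[
f_{\ba,\bb}(t)=F_{\ba,\bb}(u_0+t,-\theta/2+t).
\]
Then $f_{\balpha,\bone}>0$ on $[0,\infty)$.

\emph{Step 3: extraction.} Every nonzero $f_{\ba,\bb}$ is real-rooted by Step 1. It has a positive leading coefficient, being a nonnegative combination of monic polynomials. It is also linear in each pair $(a_i,b_i)$. Start from $(\balpha,\bone)$. For $i=1,\ldots,p$, Lemma~\ref{lem:interlace} allows us to replace $(a_i,b_i)$ by one of $(a_i,0)$ and $(0,b_i)$ while keeping $f_{\ba,\bb}$ positive on $[0,\infty)$. At the end a single subset $S$ remains, and
\[
\det\{\bSigma_S+(t-\theta/2)\bI\}\,\{u_0+t-R_{\bw}(S)\}
\]
has no zero with $t\geq0$. Thus all eigenvalues of $\bSigma_S$ exceed $\theta/2$, and $R_{\bw}(S)<u_0$. There are finitely many subsets, so we may let $u_0$ decrease to $2\phi(0)$.
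\end{proof}

\subsection{Two Zero-Free Intervals}

\begin{lemma}\label{lem:zeros}
Let $A>0$.
\begin{enumerate}[label=(\roman*)]
\item If $\balpha=A\bone$, then $Z_{\balpha}(s)>0$ for all $s>-1/(A\|\bSigma\|_{op})$.
\item Let $V=\supp(\balpha)$ and $h=1/(4A)$. If $\alpha_i\leq A$ and $\{(\bSigma_V+h\bI)^{-1}\}_{ii}\leq A$ for all $i\in V$, then $Z_{\balpha}(s)>0$ for all $s\geq-h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Expand $\det(\bSigma_S+s\bI)=\sum_{T\subseteq S}s^{|S\setminus T|}D_T$ and exchange the sums. For $D_T>0$, let $\bSigma/T$ be the Schur complement of $\bSigma_T$ in $\bSigma$. Its principal minors are $D_S/D_T$ for $S\supseteq T$. Therefore
\[
Z_{\balpha}(s)=\sum_TA^{|T|}D_T\sum_{S\supseteq T}(As)^{|S\setminus T|}D_S
=\sum_{T:\,D_T>0}A^{|T|}D_T^2\det\{\bI+As\,(\bSigma/T)\}.
\]
Every term is positive in the stated range, because $\bzero\preceq\bSigma/T\preceq\|\bSigma\|_{op}\bI$.

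(ii) Consider the stable polynomial in $\bz\in\R^V$
\begin{align*}
f(\bz)&=\det\Big(\bI+\sum_{i\in V}\alpha_iz_i\bv_i\bv_i^\top\Big)\det\{\bSigma_V+h\bI+\diag(\bz)\}\\
&=\sum_{S,T\subseteq V}\balpha^SD_S\det(\bSigma_T+h\bI)\,\bz^S\bz^{V\setminus T}.
\end{align*}
The origin is above its zeros, and for each $i\in V$
\[
\Phi_i^f(\bzero)=\alpha_i\|\bv_i\|_2^2+\{(\bSigma_V+h\bI)^{-1}\}_{ii}\leq2A=\frac1{2h}.
\]
Let $\partial^V=\prod_{i\in V}\partial_i$. This operator sends $\bz^S\bz^{V\setminus T}$ to $(2\bz)^{S\setminus T}$ if $T\subseteq S$, and to zero otherwise. Consequently,
\[
(\partial^Vf)(t\bone)=\sum_{S\subseteq V}\balpha^SD_S\sum_{T\subseteq S}(2t)^{|S\setminus T|}\det(\bSigma_T+h\bI)=Z_{\balpha}(h+2t).
\]
In particular $\partial^Vf\not\equiv0$. We apply Lemma~\ref{lem:barrier} once in each coordinate, which is possible because the bound $1/(2h)$ on the barriers is preserved at each step. It follows that $-h\bone$ is above the zeros of $\partial^Vf$. Hence $Z_{\balpha}(h+2t)>0$ for all $t\geq-h$.
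\end{proof}

\subsection{A Variational Choice of the Weights}

To use Lemma~\ref{lem:zeros}(ii), we need a pool $V$ that explains all the features, but in which no feature is explained too well by the others. We obtain it by penalizing $\log Z_{\balpha}(0)$. Optimality in single coordinates bounds the residuals of $J$ from both sides. The second-order condition bounds the covariance of the inclusion indicators, and this transfers the lower bound from $J$ to the whole pool.

\begin{lemma}\label{lem:weights}
For every $0<\eta\leq1/4$ there is $\balpha\in[0,\infty)^p$, with support $V$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\E_{\balpha}r_j(J)\leq2\eta$ for all $j\in[p]$;
\item $\alpha_i\leq15/\eta^3$ for all $i\in V$;
\item $\nu\{(\bSigma_V+\nu\bI)^{-1}\}_{ii}\leq1/4$ for all $i\in V$ and $0<\nu\leq\eta/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\delta=\eta/15$ and $a_i=\eta^2\alpha_i$. Define
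\[
\Psi(\balpha)=\log Z_{\balpha}(0)-\sum_{i:\,a_i>0}\chi(a_i),\qquad \chi(a)=\log(2+2a)+\delta^2a .
\]
The function $\Psi$ is upper semicontinuous on $[0,\infty)^p$. It tends to $-\infty$ at infinity, because $Z_{\balpha}(0)\leq\prod_i(1+\alpha_i)$. Let $\balpha$ be a global maximizer. We drop the subscript $\balpha$ and write $\xi_i=1\{i\in J\}$ and $\pi_i=\E\xi_i$.

\emph{Step 1: single coordinates.} By \eqref{eq:insert}, as a function of $a_i$ alone, $Z(0)$ is proportional to $1+m_ia_i$, where $m_i=\eta^{-2}\E\{r_i(J)^2\mid i\notin J\}$ does not depend on $a_i$. Also $1-\pi_i=1/(1+m_ia_i)$.

If $i\notin V$, comparison with $a_i=1$ gives $1+m_i\leq4e^{\delta^2}<5$. Hence $\E r_i(J)^2\leq4\eta^2$.

If $i\in V$, stationarity gives $\pi_i=a_i\chi'(a_i)\leq2a_i$. By \eqref{eq:marg}, $\E r_i(J)^2=\pi_i/\alpha_i\leq2\eta^2$. This proves (i).

For $i\in V$, stationarity and comparison with $a_i=0$ give, respectively,
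\begin{equation}\label{eq:kkt}
1-\pi_i=\frac1{1+a_i}-\delta^2a_i,\qquad 1-\pi_i\leq\frac1{2(1+a_i)} .
\end{equation}
Since $\pi_i\leq1$, the first relation yields $a_i\leq1/\delta$, which is (ii). The two relations together yield
\begin{equation}\label{eq:small}
\frac1{1+a_i}\leq2\delta^2a_i\leq2\delta,\qquad \pi_i\geq1-\delta\geq\frac9{10}.
\end{equation}

\emph{Step 2: the second-order condition.} Use the coordinates $\log a_i$, $i\in V$, in which the maximizer is an interior point. The Hessian of $\log Z(0)$ is the covariance matrix of $(\xi_i)_{i\in V}$. The Hessian of the penalty is diagonal, with entries $a_i/(1+a_i)^2+\delta^2a_i\leq3\delta$ by \eqref{eq:small}. Therefore
\begin{equation}\label{eq:cov}
\Cov\{(\xi_i)_{i\in V}\}\preceq3\delta\,\bI .
\end{equation}

\emph{Step 3: leave-one-out residuals.} Fix $i\in V$ and let $\ell_i=r_i(J\setminus\{i\})$. This is almost surely positive on $\{i\in J\}$. By \eqref{eq:insert} and \eqref{eq:kkt},
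\[
\E(\ell_i^{-2};\,i\in J)\leq\alpha_i(1-\pi_i)\leq\frac1{2\eta^2}.
\]
H\"older's inequality gives $\pi_i^3\leq(\E\ell_i)^2\,\E(\ell_i^{-2};\,i\in J)$. Since $2\pi_i^3\geq1$, we obtain $\E\ell_i\geq\eta$.

\emph{Step 4: transfer to the pool.} We use Maurey's sampling argument \citep{Pis81}, with \eqref{eq:cov} in place of independence. Let $c_j$, $j\in V\setminus\{i\}$, be real numbers. The random vector $\sum_jc_j(\xi_j/\pi_j)\bv_j$ lies in the span of $\{\bv_j:j\in J\setminus\{i\}\}$ and has mean $\sum_jc_j\bv_j$. Applying \eqref{eq:cov} to each of its coordinates shows that its total variance is at most
\[
3\delta\sum_j\frac{c_j^2\|\bv_j\|_2^2}{\pi_j^2}\leq5\delta\sum_jc_j^2 .
\]
With $\nu_0=5\delta=\eta/3$, Step 3 gives
\[
3\nu_0\leq\E\ell_i\leq\Big\|\bv_i-\sum_jc_j\bv_j\Big\|_2^2+\nu_0\sum_jc_j^2 .
\]
By the Schur complement formula, the minimum of the right-hand side over the $c_j$ equals $1/\{(\bSigma_V+\nu_0\bI)^{-1}\}_{ii}-\nu_0$. This proves (iii) for $\nu=\nu_0$. It follows for smaller $\nu$, since $\nu(\bSigma_V+\nu\bI)^{-1}$ is nondecreasing in $\nu$ in the positive semi-definite order.
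\end{proof}

\section{Auxiliary Results}\label{app:aux}

\subsection{Stable Polynomials}

A real polynomial $f$ is \emph{stable} if it does not vanish when all variables have positive imaginary part. In one variable this means that it is real-rooted. A real point $\bz$ is \emph{above the zeros} of $f$ if $f(\bz')>0$ for all $\bz'\geq\bz$, coordinatewise. The \emph{barriers} of $f$ are $\Phi_i^f=\partial_if/f$.

\begin{lemma}\label{lem:stable}
In (i)--(iii), the resulting polynomial is stable or identically zero.
\begin{enumerate}[label=(\roman*)]
\item The polynomial $\det(\bA_0+\sum_iz_i\bA_i)$, for real positive semi-definite matrices $\bA_0,\bA_1,\ldots$
\item A polynomial obtained from stable ones by taking products, shifting variables by real constants, identifying variables, fixing variables at real values, or applying $\sum_ic_i\partial_i$ with $c_i\geq0$.
\item The polynomial $uf-\partial_if$, where $f$ is stable and $u$ is a new variable.
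\item If $f$ is stable and $\bz$ is above its zeros, then $t\mapsto\Phi_j^f(\bz+t\be_i)$ is nonincreasing and convex on $[0,\infty)$, for all $i,j$.
\end{enumerate}
\end{lemma}

Parts (i) and (ii) are standard, see \citet{BB08} and \citet{Wag11}. For the directional derivative in (ii), differentiate the stable polynomial $f(\bz+t\mathbf c)$ in $t$ and set $t=0$. Part (iii) holds because $\operatorname{Im}(\partial_if/f)\leq0$ when all variables have positive imaginary part, as one sees by factoring $f$ in $z_i$. Part (iv) is Lemma~5.7 by \citet{MSS15}.

The next lemma is a form of the compatibility principle of \citet{CS07}. We include a proof because the two degrees may differ.

\begin{lemma}\label{lem:interlace}
Let $f_0,f_1$ be real univariate polynomials, each zero or with positive leading coefficient. Suppose that all their nonzero nonnegative combinations are real-rooted. If $f_0+f_1>0$ on $[0,\infty)$, then one of $f_0,f_1$ is positive on $[0,\infty)$.
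\end{lemma}

\begin{proof}
The claim is clear if one of them is zero. Otherwise, suppose that both have a zero in $[0,\infty)$, and label them so that their largest zeros satisfy $0\leq t_0\leq t_1$. Then $f_1(t_0)=(f_0+f_1)(t_0)>0$, so $t_0<t_1$. On $(t_0,\infty)$ the ratio $f_1/f_0$ tends to $+\infty$ at $t_0$, vanishes at $t_1$ and is positive afterwards. It therefore attains a minimum $-m\leq0$ at some $t_*>t_0$. For $c>m$, the real-rooted polynomial $f_1+cf_0$ has no zero with real part above $t_0$. Its limit $f_1+mf_0\not\equiv0$ vanishes at $t_*$, which contradicts Hurwitz's theorem.
\end{proof}

The following barrier step adapts the argument of \citet{MSS15} to the operator $\partial_i$. Steps of this kind were used for mixed determinants by \citet{LR20}.

\begin{lemma}\label{lem:barrier}
Let $f$ be stable with $\partial_if\not\equiv0$. Let $\bz$ be above its zeros, and suppose that $\Phi_i^f(\bz)\leq1/(2h)$ for some $h>0$. Then $\bz'=\bz-h\be_i$ is above the zeros of $\partial_if$, and $\Phi_j^{\partial_if}(\bz')\leq\Phi_j^f(\bz)$ for all $j$.
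\end{lemma}

\begin{proof}
For $\bzeta\geq\bz$, the polynomial $t\mapsto f(\bzeta+t\be_i)$ has only negative zeros $-\theta_k$. By Lemma~\ref{lem:stable}(iv), $\sum_k1/\theta_k=\Phi_i^f(\bzeta)\leq1/(2h)$, so $\theta_k\geq2h$. Hence $f(\bzeta-h\be_i)>0$, which shows that $\bz'$ is above the zeros of $f$. Moreover,
\[
0\leq\Phi_i^f(\bzeta-h\be_i)=\sum_k\frac1{\theta_k-h}\leq\sum_k\frac2{\theta_k}\leq\frac1h .
\]
If $\Phi_i^f$ vanished at one of these points, monotonicity would make it vanish on an orthant, contradicting $\partial_if\not\equiv0$. Thus $\bz'$ is above the zeros of $\partial_if=f\,\Phi_i^f$. Finally, $\partial_j\Phi_i^f=\partial_i\Phi_j^f\leq0$ at $\bz'$, and so
\[
\Phi_j^{\partial_if}(\bz')=\Phi_j^f(\bz')+\frac{\partial_i\Phi_j^f(\bz')}{\Phi_i^f(\bz')}
\leq\Phi_j^f(\bz')+h\,\partial_i\Phi_j^f(\bz')\leq\Phi_j^f(\bz),
\]
where the last step is convexity.
\end{proof}

\subsection{Matrix Discrepancy}

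This result is used only for Theorem~\ref{thm:cond}.

\begin{lemma}[\citealp{KLS20}]\label{lem:kls}
Let $\bu_1,\ldots,\bu_p$ be vectors, and let $\xi_1,\ldots,\xi_p$ be independent real random variables with finite support. With positive probability,
\[
\Big\|\sum_i(\xi_i-\E\xi_i)\bu_i\bu_i^\top\Big\|_{op}\leq4\,\Big\|\sum_i\Var(\xi_i)\|\bu_i\|_2^2\,\bu_i\bu_i^\top\Big\|_{op}^{1/2}.
\]
\end{lemma}

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $\eta=\eps/4$, take $\balpha$ from Lemma~\ref{lem:weights}, and put $A=15/\eta^3$. Then $h=1/(4A)=\eta^3/60\leq\eta/3$. Lemma~\ref{lem:weights}(iii) gives $\{(\bSigma_V+h\bI)^{-1}\}_{ii}\leq1/(4h)=A$, so Lemma~\ref{lem:zeros}(ii) applies. Theorem~\ref{thm:round}, with $\theta=h$, yields a subset with $R_{\bw}(S)\leq4\eta=\eps$ and smallest eigenvalue at least $\eta^3/120=\eps^3/7680$.

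For the second term in $\lambda$, take $\balpha=A\bone$ with $A=4/\eps^2$. By \eqref{eq:marg}, $\E r_j(J)^2\leq\eps^2/4$ for all $j$, so $\E R_{\bw}(J)\leq\eps/2$. Now apply Lemma~\ref{lem:zeros}(i) and Theorem~\ref{thm:round} with $\theta=1/(A\|\bSigma\|_{op})$.

For uniform weights, take $A=4\rank(\bSigma)/(p\eps^2)$ instead. Since $|J|\leq\rank(\bSigma)$, summing \eqref{eq:marg} over $j$ gives $p^{-1}\sum_j\E r_j(J)^2\leq\eps^2/4$. We conclude in the same way.

(ii) Consider the zero-sum game in which one player picks a $\lambda$-identifiable subset $S$, the other picks $j\in[p]$, and the first pays $r_j(S)$. By (i) and the minimax theorem, its value is at most $\eps$. This gives the required law of $S$. The triangle and Cauchy--Schwarz inequalities give
\[
\mR(S,\bbeta)\leq\Big\{\sum_j|\beta_j|\,r_j(S)^{1/2}\Big\}^2\leq\|\bbeta\|_1\sum_j|\beta_j|\,r_j(S),
\]
and it remains to take expectations.
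\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $h=24\eps\leq1$, since otherwise $600\eps^2>1$. Let $\bG\in\R^{d\times4d}$ have independent $\mathcal N(0,1/d)$ entries, and let $d\to\infty$. With probability tending to one, all column norms lie in $[0.99,1.01]$ and all $d$ singular values lie in $[0.99,3.01]$, see \citet{DS01}.

For a set $U$ of $d$ columns, let $Y_U=\sum_k(h-s_k)_+$, where $s_k$ are the singular values of the square matrix $\bG_U$. By the quarter-circle law,
\[
\frac{\E Y_U}d\longrightarrow\frac1\pi\int_0^h(h-s)\sqrt{4-s^2}\,ds\geq\frac{\sqrt3}{2\pi}h^2>\frac{h^2}4 .
\]
The vector of singular values is $1$-Lipschitz in the Frobenius norm, so $Y_U$ is a $1$-Lipschitz function of the standard Gaussian matrix $\sqrt d\,\bG_U$. Gaussian concentration gives $\P(Y_U\leq dh^2/4)\leq e^{-c(h)d^2}$ for large $d$, with $c(h)>0$. There are at most $2^{4d}$ sets $U$, and each term of $Y_U$ is at most $h$. We can therefore fix $\bG$ with the above bounds such that every $\bG_U$ has at least $dh/4=6\eps d$ singular values below $h$.

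Let $\bSigma$ be the Gram matrix of the normalized columns. Then $\|\bSigma\|_{op}\leq(3.01/0.99)^2<10$. Let $S$ have average residual at most $\eps$. If $|S|>d$, then $\bSigma_S$ is singular. Otherwise,
\[
\eps\geq\frac1{4d}\sum_jr_j(S)\geq\Big(\frac{0.99}{1.01}\Big)^2\frac{d-|S|}{4d}\geq\frac{d-|S|}{5d}.
\]
Extend $S$ to a set $U$ of size $d$, so that $|U\setminus S|\leq5\eps d$. The right singular vectors of $\bG_U$ with singular values below $h$ span a space of dimension at least $6\eps d$. This space contains a nonzero vector supported on $S$. Hence $\lambda_{\min}(\bSigma_S)\leq(h/0.99)^2\leq600\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sup}]
We use the minimax concave penalty of \citet{Zha10}. That a concave penalty constrains the active Gram matrix at a local minimum is a familiar observation, see \citet{CXY10}. Assume $\bbeta\neq\bzero$, let $b=2\|\bbeta\|_1$, and define on the cube $[-b,b]^p$
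\[
Q(\bgamma)=(\bgamma-\bbeta)^\top\bSigma(\bgamma-\bbeta)+\lambda\sum_i|\gamma_i|(2b-|\gamma_i|).
\]
All terms are nonnegative. We have $Q\geq\lambda b^2$ on the boundary of the cube, whereas $Q(\bbeta)<\lambda b^2$.

Start from $\bgamma=\bbeta$ and let $S=\supp(\bgamma)$. If $S$ is not $\lambda$-identifiable, let $\bh$ be an eigenvector of $\bSigma_S$ with eigenvalue below $\lambda$, padded with zeros. Consider the compact interval of those $t$ for which $\bgamma+t\bh$ stays in the cube and no coordinate changes sign. On this interval $Q(\bgamma+t\bh)$ is a concave quadratic, so at one of its endpoints it is at most $Q(\bgamma)<\lambda b^2$. That endpoint is not on the boundary of the cube, and hence has a smaller support. Move there and repeat. After at most $p$ moves, $S$ is $\lambda$-identifiable and $\mR(S,\bbeta)\leq Q(\bgamma)<4\lambda\|\bbeta\|_1^2$.

For the converse, take two features with correlation $\varrho=1-\lambda/2$ and $\bbeta=(1/2,-1/2)^\top$. The pair is not $\lambda$-identifiable, and every smaller subset has risk at least $(1-\varrho^2)/4\geq\lambda/8$.
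\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
\emph{Upper bound.} Let $\|\bbeta\|_2=1$, $L=\|\bSigma\|_{op}$ and $m=\tau/\sqrt\rho$, and recall that $p\leq\rho L$. The empty set has relative risk at most one, so assume $m\geq1$. We first reduce the largest eigenvalue. Put
\[
q_i=\min\{1,\,m(L^{-1}+\beta_i^2)\},\qquad
t_i=\frac{m\beta_i}{q_i\sqrt L}\,1\{q_i<1\},\qquad
\bu_i=(\bv_i^\top,\,t_i,\,\rho^{-1/2})^\top .
\]
Then $|t_i|\leq1/2$, $q_it_i^2\leq m\beta_i^2$ and $\|\bu_i\|_2^2\leq3$. The three diagonal blocks of $\sum_iq_i\bu_i\bu_i^\top$ have norms at most $2m$, $m$ and $2m$. This positive semi-definite matrix therefore has norm at most $5m$. Lemma~\ref{lem:kls}, applied to Bernoulli variables with means $q_i$, provides a set $U\supseteq\{i:q_i=1\}$ whose indicators $\xi_i$ satisfy $\|\sum_i(\xi_i-q_i)\bu_i\bu_i^\top\|_{op}\leq16\sqrt m$. Reading off the blocks gives
\[
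\|\bSigma_U\|_{op}\leq18m,\quad\sum_{i\in U}t_i^2\leq17m,\quad|U|\leq18m\rho,\quad
\Big\|\sum_i(\xi_i-q_i)t_i\bv_i\Big\|_2\leq16\sqrt m .
\]
The vector with entries $\gamma_i=\xi_i\beta_i/q_i$ is supported on $U$ and satisfies
\[
\|\bSigma^{1/2}(\bgamma-\bbeta)\|_2^2\leq\frac{256L}m,\qquad
\|\bgamma\|_1\leq\|\bbeta\|_1+\frac{\sqrt L}m\Big(|U|\sum_{i\in U}t_i^2\Big)^{1/2}\leq19\sqrt{\rho L}.
\]
Apply Theorem~\ref{thm:sup} to $\bgamma$ with $\lambda=18m/\tau^2=18/(m\rho)$. The resulting $S\subseteq U$ is $\tau$-conditioned, and
\[
\mR(S,\bbeta)\leq2\cdot\frac{256L}m+2\cdot4\lambda\cdot19^2\rho L\leq\frac{CL}m=CL\,\frac{\sqrt\rho}\tau .
\]

\emph{Lower bound.} Put
\[
k=\Big\lfloor\frac{\rho-1}2\Big\rfloor\geq\frac\rho5,\qquad \eta=\frac14\min\Big\{1,\frac{\sqrt k}\tau\Big\},\qquad \omega=\frac\eta k,
\]
and fix an integer $N\geq1/\eta$. Let $z_0,\ldots,z_N,z_0',\ldots,z_k'$ be uncorrelated with unit variance. We use two uncorrelated blocks of features.

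The first block consists of $(z_0+z_i)/\sqrt2$, $1\leq i\leq N$, each with coefficient $N^{-1/2}$. Its signal is $\sqrt{N/2}\,(z_0+\bar z)$, where $\bar z$ is the average of $z_1,\ldots,z_N$. The second block consists of $N$ copies of each of the features
\[
x_i^\pm=\sqrt{1-\omega}\,z_i'\pm\sqrt\omega\,z_0',\qquad1\leq i\leq k,
\]
with coefficients $\pm(2Nk)^{-1/2}$. Its signal is $\sqrt{2N\eta}\,z_0'$. We have $p=N(2k+1)$, $\|\bbeta\|_2^2=2$ and $\|\bSigma\|_{op}=2N(1-\omega)\in[N,2N]$. In particular, $\rho_{\bx}\leq2k+1\leq\rho$.

Let $S$ be $\tau$-conditioned. Suppose first that for no $i$ does $S$ contain copies of both $x_i^+$ and $x_i^-$. Then the residual variance of $z_0'$ is at least $\{1+k\omega/(1-\omega)\}^{-1}\geq3/4$, and $\mR(S,\bbeta)\geq3N\eta/2$.

Otherwise $\lambda_{\min}(\bSigma_S)\leq2\omega$. If $S$ contains $l$ features from the first block, then $(l+1)/2\leq\lambda_{\max}(\bSigma_S)\leq2\omega\tau^2$. Hence $l+1\leq4\eta\tau^2/k\leq1/(4\eta)$. The residual variance of $z_0$ is $1/(l+1)\geq4\eta$, so that of $z_0+\bar z$ is at least $(2\sqrt\eta-N^{-1/2})^2\geq\eta$. Thus $\mR(S,\bbeta)\geq N\eta/2$.

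In both cases the relative risk is at least $\eta/8\geq\min\{1,\sqrt\rho/\tau\}/72$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Given $S$, the covariance of $\widehat{\bbeta}_S$ is at most $\sigma^2(\bX_S^\top\bX_S)^{-1}$, and $\bX_S\bbeta_S$ is the projection of $\bX\bbeta$ onto the selected columns. Both claims follow from Theorem~\ref{thm:main}(ii).
\end{proof}

\subsection{Proofs for Section~\ref{sec:appl}}

\begin{proof}[Proof of Corollary~\ref{cor:css}]
Apply Theorem~\ref{thm:main}(i) to the Gram matrix of the normalized columns, with $w_j$ proportional to the squared norm of column $j$, and note that $\sqrt{7680}<88$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
The kriging variance at $t$ is the squared distance from the unit vector $k_t=k(t,\cdot)$ to the span of the corresponding vectors at the nodes. By separability, there is a measurable map $T$ from the input space to a finite subset of it with $\int\|k_t-k_{T(t)}\|\,dP(t)\leq\eps/200$. Apply Theorem~\ref{thm:main}(i) to this finite family, with the law of $T$ as weights and tolerance $0.99\eps$. The squared distance to a subspace is $2$-Lipschitz on the unit ball, so the average kriging variance is at most $\eps$. Finally, $0.99^3/7680>1/8000$.
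\end{proof}

\end{document}
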